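\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assum}{Assumption}

\title{\bf Reachable Pareto points of a multiobjective gradient flow\\ with Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian-driven accelerated multiobjective gradient flow of Jiang and Luo [arXiv:2611.17813] starts from a point $X_0$ and a momentum variable $V_0$. We ask which Pareto points arise as limits when $X_0\in\R^n$ is fixed and only $V_0$ varies. For the version of the flow with vanishing damping, the answer depends on the growth of the objectives at infinity, and the critical exponent is $3/2$. Let the objectives be locally strongly convex and grow like $\nm{x}^p$. If $p>3/2$, every Pareto point is a limit, from every $X_0$, and $V_0-X_0$ can be chosen as a nonnegative combination of the gradients at the target. If $1<p<3/2$, the limits are dense in the Pareto set but need not exhaust it. If $p=3/2$, they can miss an open piece of it, already for two objectives in the plane. For smooth strongly convex objectives and general time scaling, we prove that sufficiently strong damping makes every Pareto point reachable, with an explicit bound on $V_0$, and that a condition on the damping is needed.
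\end{abstract}

\section{Introduction}
Let $\dual{\cdot,\cdot}$ and $\nm{\cdot}$ be the Euclidean inner product and norm of $\R^n$. This paper is about the problem
\begin{equation}\label{mop}\tag{MOP}
\min_{x\in\R^n}F(x)=(f_1(x),\dots,f_m(x))^\top
\end{equation}
with smooth convex components; see Assumptions~\ref{a1} and~\ref{a2}. Its Pareto set $\mathcal P$ is usually a continuum, whose points represent different compromises between the objectives. A convergence theorem for a dynamical system does not tell us which of these compromises the system can produce. We study that question for a flow driven by $C(x):=\mathbf{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$.

\subsection{Related works}
\subsubsection{Control of the limit in the single objective case}
Attouch et al.~\cite{AGR} used the initial velocity of the heavy ball to explore the local minima of a nonconvex function. Josz and Ouyang~\cite{JO} studied which local minima are limits of gradient descent when the initial point is free. Godeme~\cite{God} characterized the controllability of quadratic gradient flows with a time-dependent input.

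\subsubsection{Multiobjective dynamical models}
All objectives decrease along the steepest descent flow $X'=-\proj_{C(X)}(0)$ \cite{AGo}. Its limits are therefore confined to $\{x:F(x)\preceq F(X_0)\}$. Attouch and Garrigos~\cite{AGa} added inertia and identified initial velocities that preserve this confinement. Sonntag and Peitz~\cite{SP} obtained fast rates with vanishing damping, and Bo\c t and Sonntag~\cite{BS} obtained strong convergence by Tikhonov regularization.

The closest precedent for our question is due to Mohammadi and Redont~\cite{MR}. They proposed to reach points of a Pareto front through the controllability of a second-order system, whose trajectories can be made to pass near a prescribed point at a finite time.

Extending the Hessian-driven damping of \cite{AABR,CL}, Jiang and Luo~\cite{JL} introduced the flow
\begin{equation}\label{hamg}\tag{HAMG}
\left\{\begin{aligned}
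X'&=\eta\sigma(V-X)-\eta\sigma^2\,\proj_{C(X)}\big((V-X)/\sigma\big),\\
V'&=-\mu\sigma(V-X)-\sigma\,\proj_{C(X)}\big((V-X)/\sigma\big),
\end{aligned}\right.
\end{equation}
with $(X,V)(0)=(X_0,V_0)$. Here $\sigma(t)>0$ is given, $\mu\ge0$, and $\eta'=\sigma\eta(\mu-\eta)$ with $\eta(0)=\eta_0>0$. They proved existence, decay rates and convergence to some weak Pareto point. They also observed that for $\sigma\eta=1$ the flow is a first-order system with a vanishing anchor. If moreover $\mu=0$, then in the time $\tau=e^t/\eta_0\ge\tau_0:=1/\eta_0$ it reads
\begin{equation}\label{ava}\tag{AVA}
x'(\tau)=u(\tau)-\proj_{C(x(\tau))}(u(\tau)),\qquad u(\tau)=\frac{\tau_0(V_0-X_0)}{\tau^2}.
\end{equation}
This is the first-order form of their inertial Newton system with vanishing damping (MDIN-AVD). The choice $\sigma\eta=1$, $\eta_0=\mu>0$ gives their system with constant damping (MDIN).

\subsection{Motivation}
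Three points lead to our question.
\begin{itemize}
\item[\bf(i)] {\bf The role of the anchor.} For $V_0=X_0$, \eqref{ava} is the steepest descent flow, and the rates in \cite{JL} have the same order for all $V_0$. What the anchor can change is the limit. It is natural to ask by how much.
\item[\bf(ii)] {\bf Coverage from one point.} The fronts in \cite{JL} are computed from many random initial points. A single initial point, possibly a Pareto point with the wrong trade-off, might already give access to the whole front.
\item[\bf(iii)] {\bf Passing and stopping.} Finite-time controllability does not settle the matter. A trajectory through the target may move on and converge elsewhere, and there is no input after time zero with which to stop it.
\end{itemize}

\subsection{Main contribution}
For fixed $\mu,\eta_0,\sigma$, define the \emph{reachable set}
\[
\mathcal R(X_0):=\Big\{\lim_{t\to\infty}X(t):\ (X,V)\text{ is a global solution of \eqref{hamg} with }X(0)=X_0\text{ and }X\text{ convergent}\Big\}.
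\]
We do not assume uniqueness of solutions. Our positive results provide a value of $V_0$ together with a solution, and our negative results apply to all solutions.

Table~\ref{tab} gives the answer for \eqref{ava}. To our knowledge, the reachable set has not been determined before for any of the inertial multiobjective gradient flows above.
\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Growth&Reachable set&Theorems\\
\midrule
$p>3/2$&$\mathcal R(X_0)=\mathcal P$ for every $X_0$&\ref{t:exact}\\
$p=3/2$&$\mathcal R(X_0)$ need not be dense in $\mathcal P$&\ref{t:sharp}(i)\\
$1<p<3/2$&$\mathcal R(X_0)$ is always dense in $\mathcal P$, but need not equal $\mathcal P$&\ref{t:dense}, \ref{t:sharp}(ii)\\
\bottomrule
\end{tabular}
\caption{Limits of \eqref{ava} for locally strongly convex objectives of order $\nm{x}^p$ at infinity.}\label{tab}
\end{table}

The exponent has a heuristic explanation. Let $1<p<2$. An anchor of large initial size $R$ throws the trajectory to a distance of order $R$, and the return takes a time $\tau\approx R^{2-p}$. The anchor then has size $R/\tau^2\approx R^{2p-3}$. If this is large, the anchor guides the trajectory slowly to its destination. If it is small, the anchor cannot push the trajectory far from a target that it has hit. For $p=3/2$ neither mechanism is available.

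We also treat general time scaling. Suppose that the objectives are $\kappa$-strongly convex with $L$-Lipschitz gradients. Theorem~\ref{t:general} gives a condition on the damping under which each $z\in\mathcal P$ is reached with
\begin{equation}\label{e:V0}
\nm{V_0-X_0}\le\sigma(0)\max\Big\{3\max_j\nm{\nabla f_j(z)},\ \nm{\proj_{C(X_0)}(0)}\Big\}.
\end{equation}
Some condition is necessary: by Theorem~\ref{t:sharp}(iii), the limits of (MDIN) can fail to be dense when $L/\kappa=3$.

The proofs combine the classical shooting method with an estimate backward in time (Lemma~\ref{l:back}). It shows that a slow trajectory which hits a Pareto point must have approached it exponentially fast. This bounds the shooting parameter independently of the hitting time.

\subsection{Organization}
Section~\ref{s:pre} fixes the setting, and Section~\ref{s:anchor} develops the basic estimates. Sections~\ref{s:exact} and~\ref{s:dense} prove exact and approximate reachability. The counterexamples are in Section~\ref{s:sharp}, and Section~\ref{s:con} concludes.

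\section{Preliminaries}\label{s:pre}
\subsection{Functional classes}
Write $\B(z,d)$ for the open ball with center $z$ and radius $d$, and $\R_+=[0,\infty)$. The order $\preceq$ on $\R^m$ is componentwise, and $\mathbf 1=(1,\dots,1)^\top$. For $\lambda$ in the unit simplex $\Delta_m$, put $f_\lambda=\sum_j\lambda_jf_j$. The following hypotheses, taken from \cite{JL}, are in force throughout.
\begin{assum}\label{a1}
Each $f_j$ is differentiable, $f_j-\frac\mu2\nm{\cdot}^2$ is convex, and $\nabla f_j$ is Lipschitz on bounded sets.
\end{assum}
\begin{assum}\label{a2}
The set $\{x:F(x)\preceq a\}$ is bounded for each $a\in\R^m$.
\end{assum}
The parameter $\mu$ need not be the best modulus of convexity. In particular, $\mu=0$ is always allowed.

\subsection{Weak Pareto optimality}
A point $z$ belongs to $\mathcal P$ if $F(y)\preceq F(z)$ implies $F(y)=F(z)$. It belongs to the weak Pareto set $\mathcal P_w\supset\mathcal P$ if no point is strictly better in all objectives. By convexity, $\mathcal P_w$ is the zero set of the continuous KKT residual
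\[
q(x):=\nm{\proj_{C(x)}(0)}.
\]
For strictly convex objectives, $\mathcal P=\mathcal P_w$. Given a target $z$, we write
\[
G:=\max_j\nm{\nabla f_j(z)},\qquad K(z):=\Big\{\sum_j\lambda_j\nabla f_j(z):\lambda\in\R^m_+\Big\}.
\]
The cone $K(z)$ is finitely generated, hence closed.

\subsection{Convergence of the flow}
We use one result from \cite{JL}.
\begin{lem}[{\cite[Theorems 4.2 and 6.1]{JL}}]\label{l:JL}
Let $\sigma\eta=1$. Then \eqref{hamg} has a global $C^1$ solution for every $(X_0,V_0)$. Along every global solution, $X(t)$ converges to a point of $\mathcal P_w$.
\end{lem}

\section{HAMG as an Anchored Gradient System}\label{s:anchor}
\subsection{Time rescaling}
Let $\sigma\in C^1$ and $\int_0^\infty\eta\sigma^2\dd t=\infty$. Subtracting the equations of \eqref{hamg} shows that $U=(V-X)/\sigma$ satisfies
\[
U'=-(1+\mu\sigma+\sigma'/\sigma)U-(\eta\sigma-1)\big(U-\proj_{C(X)}(U)\big).
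\]
Set $\tau=\tau_0+\int_0^t\eta\sigma^2$ with $\tau_0=1/\eta_0$, and $(x,u)(\tau)=(X,U)(t)$. Then \eqref{hamg} is equivalent to
\begin{equation}\label{sys}
x'=u-P,\qquad u'=-\omega u-\nu x',\qquad P:=\proj_{C(x)}(u),
\end{equation}
with $x(\tau_0)=X_0$, $u(\tau_0)=(V_0-X_0)/\sigma(0)$ and
\begin{equation}\label{e:coef}
\omega=\frac{1+\mu\sigma+\sigma'/\sigma}{\eta\sigma^2},\qquad \nu=\frac{\eta\sigma-1}{\eta\sigma^2}.
\end{equation}
For $\sigma=a/\eta$ with a constant $a\ge1$, we get $\omega=(a+1)\eta/a^2$ and $\nu=(a-1)\eta/a^2$. Thus $(\omega,\nu)=(2/\tau,0)$ for \eqref{ava}, and $(\omega,\nu)=(2\mu,0)$ for (MDIN).

From now on $\omega,\nu\ge0$, and either $\nu\equiv0$ or the gradients are globally Lipschitz. A \emph{solution} is a $C^1$ solution of \eqref{sys} with $x(\tau_0)=X_0$. We abbreviate
\[
r:=\nm{x'}=\dist(u,C(x)),\qquad s:=\nm u.
\]
Monotonicity of the gradients gives $\dual{P,x-z}\ge-G\nm{x-z}$. Hence
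\begin{equation}\label{e:crude}
\nm{x(\tau)-z}\le\nm{X_0-z}+\int_{\tau_0}^\tau(s+G).
\end{equation}
The solutions with $s(\tau_0)\le R$ are therefore uniformly bounded on bounded intervals if $\nu\equiv0$. In the other case this follows from Gronwall's inequality. The vector field is continuous, so by Peano's theorem solutions exist and extend to $[\tau_0,\infty)$. By the Arzel\`a--Ascoli theorem, those with $s(\tau_0)\le R$ form a compact set for locally uniform convergence of $(x,u,x')$.

\subsection{Energy estimate}
\begin{lem}[\bf Energy estimate]\label{l:energy}
Every solution satisfies
\begin{equation}\label{e:proj}
\dual{g,x'}\le\dual{u,x'}-r^2\qquad\text{for all }g\in C(x),
\end{equation}
and $r$ is locally Lipschitz. While $x$ stays in an open convex set on which all $f_j$ are $\kappa$-strongly convex, with $\kappa\ge0$, we have
\begin{equation}\label{e:speed}
r'\le\omega\min\{s,q(x)\}-(\kappa+\nu)r\qquad\text{a.e.}
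\end{equation}
For \eqref{ava}, each energy $\mathcal W_j:=f_j(x)+\tau r^2/4$ is nonincreasing.
\end{lem}
\begin{proof}
Inequality \eqref{e:proj} is $\dual{u-P,g-P}\le0$ with $P=u-x'$. The map $C$ is locally Lipschitz in the Hausdorff distance, so $r$ is locally Lipschitz.

Fix a time $\tau$ at which $r$ is differentiable, and write $P(\tau)=\nabla f_\lambda(x(\tau))$. Let $\Delta x$, $\Delta u$ and $\Delta g$ be the increments of $x$, $u$ and $\nabla f_\lambda(x)$ over $[\tau,\tau+h]$, with $\lambda$ frozen. All three are $O(h)$, and
\[
r(\tau+h)\le\nm{x'(\tau)+\Delta u-\Delta g},\qquad
\dual{x'(\tau),\Delta g}=\frac{\dual{\Delta x,\Delta g}}h+o(h)\ge\kappa hr^2+o(h).
\]
Squaring and letting $h\downarrow0$ gives
\begin{equation}\label{e:rr}
rr'\le-\omega\dual{u,x'}-(\kappa+\nu)r^2.
\end{equation}
The Cauchy--Schwarz inequality and \eqref{e:proj} with $g=\proj_{C(x)}(0)$ give $-\dual{u,x'}\le r\min\{s,q(x)\}$. This proves \eqref{e:speed} where $r>0$. Where $r=0$ we have $r'=0$, so \eqref{e:speed} holds there too. For \eqref{ava}, combining \eqref{e:proj} and \eqref{e:rr} with $\kappa=0$ yields $\mathcal W_j'\le-3r^2/4$.
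\end{proof}

The constants in the next estimate do not depend on the size of the anchor.
\begin{lem}[\bf Backward estimate]\label{l:back}
Let $z\in\mathcal P_w$, $\kappa>0$ and $0<d\le\infty$. Suppose that all $f_j$ are $\kappa$-strongly convex with $L$-Lipschitz gradients on $\B(z,d)$. Let a solution satisfy $x(T)=z$, and suppose that
\[
\omega\le\frac{\kappa^2}{4L}\quad\text{and}\quad r<\frac{\kappa d}2\qquad\text{on }[T_1,T].
\]
Then
\[
\nm{x(\tau)-z}\le\int_\tau^Tr\le\frac{2r(T_1)}\kappa\,e^{-\kappa(\tau-T_1)/2},\qquad T_1\le\tau\le T.
\]
\end{lem}
\begin{proof}
Put $\ell(\tau)=\int_\tau^Tr\ge\nm{x(\tau)-z}$. Let $T'\in[T_1,T]$ be minimal such that $\ell<d$ on $(T',T]$. On this interval $q(x)\le L\ell$, because $q(z)=0$. By \eqref{e:speed},
\[
\Big(r-\frac\kappa2\ell\Big)'\le\frac{\kappa^2}4\ell-\kappa r+\frac\kappa2r=-\frac\kappa2\Big(r-\frac\kappa2\ell\Big).
\]
So $e^{\kappa\tau/2}(r-\kappa\ell/2)$ is nonincreasing. It is nonnegative at $T$, hence on $[T',T]$. In particular $\ell(T')\le2r(T')/\kappa<d$, which forces $T'=T_1$. The claim follows from $\ell(T_1)\le2r(T_1)/\kappa$ and $\ell'=-r\le-\kappa\ell/2$.
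\end{proof}

\subsection{Shooting principle}
\begin{lem}[\bf Shooting]\label{l:shoot}
Let $R>0$ and $\tau_0\le T_1\le T$. Suppose that every solution with $s(\tau_0)=R$ satisfies
\[
\text{\rm(i) }u\ne0\text{ on }[\tau_0,T_1],\qquad
\text{\rm(ii) }z-x(T_1)\notin\R_+u(T_1),\qquad
\text{\rm(iii) }x\ne z\text{ on }[T_1,T].
\]
Then some solution with $s(\tau_0)\le R$ has $x(T)=z$. Moreover, {\rm(ii)} holds whenever $s(T_1)>r(T_1)+G$.
\end{lem}
\begin{proof}
To a continuous curve $Z=(x,u)$ on $[\tau_0,T]$ we attach a path $\Psi(\cdot,Z):[0,1]\to\R^n$. It first follows $u$ on $[\tau_0,T_1]$, then the segment from $u(T_1)$ to $x(T_1)-z$, and then $x-z$ on $[T_1,T]$. The map $\Psi$ is jointly continuous. By (i)--(iii), it does not vanish on solutions with $s(\tau_0)=R$.

Cut off the vector field of \eqref{sys} outside a large ball, so that the solutions on $[\tau_0,T]$ with $s(\tau_0)\le R$ are unchanged. Approximate the result uniformly by Lipschitz fields. Let $Z_k(w)$ be the unique trajectory of the $k$th field from $(X_0,w)$. Every sequence $Z_k(w_k)$ with $\nm{w_k}\le R$ has a subsequence converging uniformly to a solution.

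Consequently, for large $k$, we have $\Psi(\theta,Z_k(w))\ne0$ whenever $\theta\in[0,1]$ and $\nm w=R$. Since $\Psi(0,Z_k(w))=w$, homotopy invariance of the Brouwer degree gives $w_k$ with $\nm{w_k}<R$ and $\Psi(1,Z_k(w_k))=0$. A subsequential limit is the required solution.

For the last assertion, put $v=u(T_1)/s(T_1)$ and suppose that $x(T_1)\in z-\R_+v$. Monotonicity gives $\dual{\nabla f_j(x(T_1)),v}\le\dual{\nabla f_j(z),v}\le G$ for all $j$. Hence $r\ge\dual{u-P,v}\ge s-G$ at $T_1$.
\end{proof}

\section{Exact Reachability}\label{s:exact}
\subsection{Supercritical growth}
We first consider \eqref{ava} under the condition
\begin{equation}\label{e:super}
f_j(x)/\nm x^{3/2}\to\infty\quad\text{as }\nm x\to\infty,\qquad1\le j\le m.
\end{equation}
It ensures that a trajectory returns and slows down before its anchor has become small.
\begin{lem}[\bf Slow return]\label{l:return}
Assume \eqref{e:super}, and fix $X_0$ and $S>0$. There is $c>0$ such that, for all large $T_1$, every solution of \eqref{ava} with $s(T_1)=S$ satisfies $\tau r^2(\tau)\le c$ for $\tau\ge T_1$.
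\end{lem}
\begin{proof}
Fix any $z$, and put $\rho=\nm{x-z}$ and $B=(1+S/\tau_0)^{1/2}$. Since $s=ST_1^2/\tau^2$, \eqref{e:crude} gives $\sqrt{\rho(T_1/4)}\le BT_1$ for large $T_1$. By \eqref{e:super}, there is $D>0$ such that
\[
f_j(y)-f_j(z)\ge16S\nm{y-z}+8B\nm{y-z}^{3/2}\qquad\text{if }\nm{y-z}\ge D,\ 1\le j\le m.
\]
For $\tau\ge T_1/4$ we have $s\le16S$. If also $\rho\ge D$, convexity gives
\[
\rho\rho'\le s\rho-\min_j[f_j(x)-f_j(z)]\le-8B\rho^{3/2},\qquad\text{that is,}\qquad(\sqrt\rho)'\le-4B.
\]
Hence $\rho\le D$ on $[T_1/2,\infty)$.

Let $\Omega$ be the oscillation of $f_1$ on $\B(z,D)$. By \eqref{e:proj} and integration by parts,
\[
\int_{T_1/2}^{T_1}r^2\le\Omega+\big[\dual{u,x-z}\big]_{T_1/2}^{T_1}-\int_{T_1/2}^{T_1}\dual{u',x-z}\le\Omega+8SD.
\]
So $\tau r^2\le2\Omega+16SD$ at some time in $[T_1/2,T_1]$. Since $\mathcal W_1$ is nonincreasing, $\tau r^2\le6\Omega+16SD$ afterwards.
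\end{proof}

\begin{thm}[\bf Exact reachability]\label{t:exact}
Let $\mu=0$ and $\sigma\eta=1$, and assume \eqref{e:super}. Let $z\in\mathcal P_w$, and suppose that all $f_j$ are $\kappa$-strongly convex near $z$, with $\kappa>0$. For every $X_0$ there are $V_0\in X_0+K(z)$ and a global solution of \eqref{hamg} from $(X_0,V_0)$ with
\[
\nm{X(t)-z}=O\Big(\exp\Big(-\frac{\kappa e^t}{2\eta_0}\Big)\Big).
\]
If $0$ is an interior point of $C(z)$, one can arrange that $X(t)=z$ for all large $t$. In particular, $\mathcal R(X_0)=\mathcal P$ when all objectives are locally strongly convex.
\end{thm}
\begin{proof}
Choose $d<\infty$ and $L$ as in Lemma~\ref{l:back}. Apply Lemma~\ref{l:return} with $S=G+2$. We can then fix $T_1\ge8L/\kappa^2$ such that, with $R=ST_1^2/\tau_0^2$, all solutions with $s(\tau_0)=R$ satisfy
\[
r<\kappa d/2\quad\text{and}\quad(1+2L/\kappa)r\le1\qquad\text{on }[T_1,\infty).
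\]
Conditions (i) and (ii) of Lemma~\ref{l:shoot} hold. If such a solution hit $z$ at a time $T\ge T_1$, Lemma~\ref{l:back} would give
\[
G+2=s(T_1)\le r(T_1)+G+L\nm{x(T_1)-z}\le G+(1+2L/\kappa)r(T_1)\le G+1.
\]
So (iii) holds for all $T\ge T_1$, with the same $R$. For each such $T$ we obtain a solution $(x_T,u_T)$ with $\nm{u_T(\tau_0)}\le R$ and $x_T(T)=z$.

Along these solutions, $\tau r^2/4\le f_1(X_0)-\min f_1+\tau_0(R+q(X_0))^2/4$. Hence $r<\kappa d/2$ after a time $T_2\ge T_1$ that does not depend on $T$. Apply Lemma~\ref{l:back} on $[T_2,T]$, and let $T\to\infty$ along a convergent subsequence. The limit solution satisfies
\[
\max\Big\{\nm{x(\tau)-z},\int_\tau^\infty r\Big\}\le d\,e^{-\kappa(\tau-T_2)/2},\qquad\tau\ge T_2.
\]
Since $\tau=e^t/\eta_0$, this is the stated rate.

Next, for $\tau>T_2$,
\[
\frac{\tau_0^2}{\tau^2}\dist(u(\tau_0),K(z))=\dist(u(\tau),K(z))\le r(\tau)+L\nm{x(\tau)-z}.
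\]
The integral of the right side over $[\tau,\infty)$ decays exponentially. That of the left side is a multiple of $1/\tau$, so it must vanish. Thus $V_0-X_0=\tau_0u(\tau_0)\in K(z)$.

If $0$ is interior to $C(z)$ and $T$ is large, then $u_T(\tau)\in C(z)$ for $\tau\ge T$. We may therefore continue $x_T$ by the constant $z$ after time $T$, and here $K(z)=\R^n$. The final assertion follows from Lemma~\ref{l:JL}.
\end{proof}

\subsection{General time scaling}
When $\sigma\eta>1$, the anchor reacts to the motion of $x$. Strong damping keeps this reaction small.
\begin{thm}[\bf Reachability under strong damping]\label{t:general}
Let all $f_j$ be $\kappa$-strongly convex with $L$-Lipschitz gradients on $\R^n$, where $\kappa>0$. Let $\sigma\in C^1$ and $\int_0^\infty\eta\sigma^2=\infty$, and suppose that the coefficients \eqref{e:coef} satisfy
\begin{equation}\label{e:small}
0\le\omega,\nu\le\beta:=\frac{\kappa^2}{60L}.
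\end{equation}
Then for every $X_0$ and $z\in\mathcal P$, there is a global solution of \eqref{hamg} that satisfies \eqref{e:V0} and
\[
\nm{X(t)-z}=O\Big(\exp\Big(-\frac\kappa2\int_0^t\eta\sigma^2\Big)\Big).
\]
The hypotheses on $\sigma$ hold for $\sigma=a/\eta$ with any constant $a\ge\max\{1,\,120L\max\{\eta_0,\mu\}/\kappa^2\}$.
\end{thm}
\begin{proof}
Let $R>R_0:=\max\{3G,q(X_0)\}$, and consider a solution with $s(\tau_0)=R$. The ratio $\zeta=r/s$ starts below $2$, since $r(\tau_0)\le R+q(X_0)$. We have $s'\ge-\omega s-\nu r$. As long as $s>0$ and $\zeta<2$, \eqref{e:speed} gives
\[
s'\ge-3\beta s,\qquad\zeta'\le\omega(1+\zeta)+\nu\zeta(\zeta-1)-\kappa\zeta\le5\beta-\kappa\zeta.
\]
These inequalities preserve $s>0$ and $\zeta<2$, so they hold for all time. At $T_1=\tau_0+\kappa^{-1}\ln(24L/\kappa)$ they yield
\[
\zeta(T_1)\le\frac\kappa{12L}+\frac\kappa{12L}=\frac\kappa{6L},\qquad
s(T_1)\ge R\exp\Big(-\frac\kappa{20L}\ln\frac{24L}\kappa\Big)\ge\frac{R}{24^{1/20}}>2G.
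\]
Thus (i) and (ii) of Lemma~\ref{l:shoot} hold. If the solution hit $z$ at a time $T\ge T_1$, Lemma~\ref{l:back} with $d=\infty$ would give
\[
s(T_1)\le G+(1+2L/\kappa)r(T_1)\le G+s(T_1)/2,
\]
which is false. So for each $T\ge T_1$, some solution with $s(\tau_0)\le R$ has $x(T)=z$. By Lemma~\ref{l:back}, it satisfies $\nm{x(\tau)-z}\le(4R/\kappa)e^{-\kappa(\tau-\tau_0)/2}$ on $[\tau_0,T]$. Now let $T\to\infty$ and then $R\downarrow R_0$, using compactness.

The last assertion follows from $\omega,\nu\le2\eta/a$ and $\eta\le\max\{\eta_0,\mu\}$.
\end{proof}

\section{Approximate Reachability}\label{s:dense}
We return to \eqref{ava} and drop strong convexity. The next lemma shows that after a slow passage through $z$, the objectives cannot rise much above $F(z)$.
\begin{lem}\label{l:soft}
Let all $f_j$ be strictly convex, and fix $z\in\R^n$ and $\varepsilon>0$. There is $\gamma\in(0,1)$ such that every solution of \eqref{ava} with $x(T)=z$ and $r(T)\le\gamma$ at some time $T$ satisfies $F(x(\tau))\preceq F(z)+\varepsilon\mathbf1$ for all $\tau\ge T$.
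\end{lem}
\begin{proof}
Put $N=4G+5$. Choose $d>0$ such that $f_j+Nd/2\le f_j(z)+\varepsilon$ on $\B(z,d)$ for all $j$. Define
\[
H_\lambda(y)=f_\lambda(y)-f_\lambda(z)-\dual{\nabla f_\lambda(z),y-z}\ge0.
\]
By strict convexity and compactness, there is $\gamma\in(0,1)$ such that $H_\lambda(y)>N\gamma d$ whenever $\nm{y-z}=d$ and $\lambda\in\Delta_m$.

Write $P(T)=\nabla f_\lambda(z)$ and $J=[T,(1+\gamma)T]$. Since $s(T)\le G+1$, we have $\int_J\nm{u'}\le2\gamma(G+1)$. Hence $\nm{u-P(T)}\le\gamma+2\gamma(G+1)$ on $J$. For $\tau\in J$, \eqref{e:proj} and integration by parts give
\[
H_\lambda(x(\tau))+\int_T^\tau r^2\le\int_T^\tau\dual{u-P(T),x'}\le N\gamma\max_{[T,\tau]}\nm{x-z}.
\]
Therefore $x$ cannot leave $\B(z,d)$ during $J$, and $\int_Jr^2\le N\gamma d$. At some time in $J$ we thus have $\tau r^2\le2Nd$, and so $\mathcal W_j\le f_j(z)+\varepsilon$ for all $j$. Monotonicity of $\mathcal W_j$ covers all later times.
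\end{proof}

\begin{thm}[\bf Density]\label{t:dense}
Let $\mu=0$ and $\sigma\eta=1$. Assume one of the following:
\begin{itemize}
\item[\rm(a)] all $f_j$ are strictly convex and \eqref{e:super} holds;
\item[\rm(b)] $f_j(x)/\nm x^{3/2}\to0$ as $\nm x\to\infty$, for all $j$.
\end{itemize}
For every $X_0$, $z\in\mathcal P_w$ and $\varepsilon>0$, there is $y\in\mathcal R(X_0)$ with $F(y)\preceq F(z)+\varepsilon\mathbf1$. Hence the closure of $F(\mathcal R(X_0))$ contains the Pareto front $F(\mathcal P)$. If all $f_j$ are strictly convex, then $\overline{\mathcal R(X_0)}=\mathcal P$.
\end{thm}
\begin{proof}
By Lemma~\ref{l:JL}, the first assertion follows once we find a solution that eventually satisfies $F(x)\preceq F(z)+\varepsilon\mathbf1$.

(a) Take $\gamma$ from Lemma~\ref{l:soft} and $S=G+2$. By Lemma~\ref{l:return}, we can fix $T_1$ such that $r\le\gamma$ on $[T_1,\infty)$ for all solutions with $s(\tau_0)=R:=ST_1^2/\tau_0^2$. If one of them hits $z$ at a time $T\ge T_1$, Lemma~\ref{l:soft} applies to it.

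Otherwise Lemma~\ref{l:shoot} gives, for each $T\ge T_1$, a solution with $x(T)=z$ and $s(T)\le ST_1^2/T^2$. Since $0\in C(z)$, we have $r(T)\le s(T)$. So Lemma~\ref{l:soft} applies when $T$ is large.

(b) We may assume $\varepsilon<1$. Choose $D$ with $\mathcal L:=\{F\preceq F(z)+\mathbf1\}\subset\B(z,D)$, and put $S=\varepsilon/D$. Convexity gives
\[
\nm y\,\nm{\nabla f_j(y)}\le\max_{\nm{y'}\le2\nm y}f_j(y')-f_j(y),
\]
so $\nm{\nabla f_j(y)}=o(\nm y^{1/2})$.

Consider the solutions with $u=ST^2v/\tau^2$ and $\nm v=1$. On $[\tau_0,T]$, \eqref{e:crude} gives $\nm x=O(T^2)$. Hence $\nm P=o(T)$ there, uniformly as $T\to\infty$. It follows that
\[
\dual{x(T)-z,v}=ST^2/\tau_0+o(T^2)>0
\]
for large $T$. Lemma~\ref{l:shoot} with $T_1=T$ now gives a solution with $x(T)=z$ and $s(T)\le S$. As long as it stays in $\mathcal L$ after time $T$, \eqref{e:proj} yields
\[
f_j(x(\tau))-f_j(z)\le\dual{u(\tau),x(\tau)-z}-\int_T^\tau\dual{u',x-z}\le Ds(T)\le\varepsilon<1.
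\]
So it never leaves $\mathcal L$, and the bound holds for all $\tau\ge T$.

Finally, let $z\in\mathcal P$ and $\varepsilon\downarrow0$. The points $y$ are bounded by Assumption~\ref{a2}. Each cluster point $\bar y$ satisfies $F(\bar y)\preceq F(z)$, hence $F(\bar y)=F(z)$. Under strict convexity $\bar y=z$, since otherwise their midpoint would dominate $z$. In that case $\mathcal R(X_0)$ also lies in the closed set $\mathcal P_w=\mathcal P$.
\end{proof}

\section{Sharpness of the Results}\label{s:sharp}
The counterexamples use a convex function whose gradient curves turn. A trajectory that approaches the right end of the Pareto set then carries an anchor pointing to the left, which pulls it past that end. Spiraling gradient curves of convex functions were constructed by Daniilidis et al.~\cite{DLS}. The finite turn needed here is built in Lemma~\ref{l:turn}.

\subsection{A family of bi-objective problems}
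Take $A>10$ and $g:\R^2\to\R$ from Lemma~\ref{l:turn}. Let $k\in C^1[A,\infty)$ satisfy
\[
k(A)=A,\qquad0<k'\le1,\qquad J_k:=\int_A^\infty\frac{\dd\rho}{\rho k(\rho)}<\infty.
\]
For $0<\delta<1$ define
\[
f(x)=\begin{cases}g(x),&\nm x\le A,\\ A^2/2+\int_A^{\nm x}k,&\nm x\ge A,\end{cases}
\qquad f_1=f+\delta x_1,\quad f_2=f-\delta x_1.
\]
The function $f$ is $C^1$. For $\rho=\nm x>A$, its Hessian has the eigenvalues $k'(\rho)$ and $k(\rho)/\rho$, both in $(0,1]$. So $f_1$ and $f_2$ are coercive and locally strongly convex, with $\frac32$-Lipschitz gradients. Moreover,
\[
C(x)=\nabla f(x)+[-\delta,\delta]e_1,\qquad\mathcal P=[-\delta,\delta]\times\{0\}.
\]

\begin{lem}\label{l:ascent}
Put $b_0=2\ln(2A)$ and $\varepsilon_k=\min\{e^{-2b_0},1/(4J_k)\}$. Let $B\ge b_0$, and let $y\in C^1([0,B];\R^2)$ satisfy
\[
\nm{y(0)}=1,\qquad y_1(0)\ge0,\qquad\nm{y'-\nabla f(y)}\le\varepsilon_k.
\]
Then $\nm y\ge A$, $\nm y'\ge k(\nm y)-1$ and $y_1\le-\nm y/2$ on $[b_0,B]$.
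\end{lem}
\begin{proof}
Let $\bar y'=\nabla g(\bar y)$ with $\bar y(0)=y(0)$. Then $\nm{\bar y(b_0)}\ge e^{b_0/2}=2A$. On $[0,b_0]$, and until $\nm y$ first equals $A$, Gronwall's inequality gives $\nm{y-\bar y}\le\varepsilon_ke^{3b_0/2}\le1$. So $y$ reaches the circle of radius $A$ before time $b_0$. By Lemma~\ref{l:turn}, its angle with $-e_1$ at that moment is less than $\pi/12+\arcsin(1/A)<\pi/6$.

From then on, $\nm y'\ge k(\nm y)-1\ge k(\nm y)/2$, and the angular speed is at most $\varepsilon_k/\nm y$. The angle therefore changes by at most $2\varepsilon_kJ_k\le1/2<\pi/6$, and it stays below $\pi/3$.
\end{proof}

\subsection{The final approach}
We consider two instances of \eqref{sys} with $\nu=0$. The first is \eqref{ava} with $\tau_0=1$. The second has a constant $\omega\in(0,1/2)$, that is, $\mu=\eta_0=\omega/2$, and we shift its initial time to $0$. It is used only with $\frac12$-strongly convex objectives.

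Let $X_0=Me_1$ with $M>1$. By Lemma~\ref{l:JL}, every solution has a limit $x^\infty\in\mathcal P$. Let $T$ be the last time at which $\nm x=1$.

On $[T,T+1]$ we have $\nm x\le1$ and $\nm P\le2$, so $\nm{\int_T^{T+1}u}\le4$. The direction of $u$ is constant, and $s(T+h)\ge s(T)/(1+h)^2$ for $0\le h\le1$. Hence
\begin{equation}\label{e:eight}
s(T)\le8.
\end{equation}
If $T$ stays bounded, then \eqref{e:eight} and Gronwall's inequality, applied backward from $T$, bound $\nm{X_0}$. Thus $T\to\infty$ as $M\to\infty$, uniformly over all $V_0$ and all solutions. The symbols $O$ and $o$ below refer to this limit with the objectives fixed, and they are uniform in the same sense. We take $M$ so large that $T\ge4$.

\begin{lem}\label{l:land}
Suppose that $u_1(T)\le\delta$.
\begin{itemize}
\item[\rm(a)] If $x_1(T)\le0$, then $x_1^\infty\le0$.
\item[\rm(b)] If $u_1(T)\le-\alpha$ with $0<\alpha\le\delta$, then $x_1^\infty\le\delta-\alpha^2/3$.
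\end{itemize}
\end{lem}
\begin{proof}
After time $T$ we have $\nabla f(x)=x$, so $x_1'=u_1-\proj_{[x_1-\delta,\,x_1+\delta]}(u_1)$. Since $u_1\le\delta$, the positive part of $x_1$ is nonincreasing. This proves (a).

Suppose that (b) fails. Then $x_1>\delta-\alpha^2/3$ on $[T,\infty)$. Since $\omega\le1/2$ there, $u_1(T+h)\le-\alpha e^{-h/2}$. Define $h_1$ by $e^{-h_1/2}=\alpha/3$. On $[T,T+h_1]$ we have $u_1<x_1-\delta$, so $x_1'=u_1-(x_1-\delta)$. Integration gives
\[
x_1(T+h_1)-\delta\le e^{-h_1}-2\alpha(e^{-h_1/2}-e^{-h_1})=\frac{(1+2\alpha)\alpha^2}9-\frac{2\alpha^2}3\le-\frac{\alpha^2}3,
\]
a contradiction.
\end{proof}

\subsection{Unreachable Pareto points}
\begin{thm}[\bf Sharpness]\label{t:sharp}
Let $\sigma\eta=1$ and $\eta_0>0$. For each statement below, there are two locally strongly convex objectives on $\R^2$ and a point $X_0$ for which it holds. In all three cases the gradients are globally Lipschitz and $\mathcal P$ is a segment.
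\begin{itemize}
\item[\rm(i)] We have $\mu=0$, the ratios $f_j(x)/\nm x^{3/2}$ tend to a positive constant at infinity, and $\mathcal R(X_0)$ misses a neighborhood of an endpoint of $\mathcal P$.
\item[\rm(ii)] We have $\mu=0$, the ratios $f_j(x)/\nm x^p$ tend to a positive constant for a prescribed $p\in(1,3/2)$, and $\mathcal R(X_0)$ misses an endpoint of $\mathcal P$.
\item[\rm(iii)] We have $\mu=\eta_0$, the objectives are $\kappa$-strongly convex with $3\kappa$-Lipschitz gradients for some $\kappa>2\mu$, and $\mathcal R(X_0)$ misses a neighborhood of an endpoint of $\mathcal P$.
\end{itemize}
\end{thm}
\begin{proof}
Replacing $(F,\mu,\eta,\sigma)$ by $(cF,c\mu,c\eta,\sigma/c)$ with $c>0$ does not change \eqref{hamg}. So one value of $\eta_0$ suffices in each case, and we use the setting above.

In (i) and (iii) we find $0<\gamma\le\delta$ such that, for large $M$, each solution admits a vector $\xi$ with
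\begin{gather}
u(T)\in\xi-\R_+e_1,\qquad\nm\xi\le\delta,\label{e:c1}\\
\xi_1\le-\gamma/20\quad\text{if }s(T)\le3\delta\text{ and }x_1(T)\ge0.\label{e:c2}
\end{gather}
This suffices. Indeed, \eqref{e:c1} gives $u_1(T)\le\delta$, and it gives $u_1(T)\le-\delta$ if $s(T)>3\delta$. Hence either $x_1(T)<0$ or $u_1(T)\le-\gamma/20$. In both cases $x_1^\infty\le\delta-\gamma^2/1200$ by Lemma~\ref{l:land}.

We apply Lemma~\ref{l:ascent} to the reversed trajectory $y(b)=x(T-b)$, which satisfies
\begin{equation}\label{e:rev}
\nm{y'(b)-\nabla f(y(b))}\le\delta+s(T-b).
\end{equation}
When the lemma applies, $y$ and $P(T-\cdot)$ are $O(1)$ on $[0,b_0]$, and on $[b_0,B]$ we have
\begin{equation}\label{e:P1}
P_1(T-b)\le-k(\nm{y(b)})/2+\delta\le-k(\nm{y(b)})/4.
\end{equation}
For \eqref{ava}, put $I=\int_1^T\nm P$. Integrating $x'=u(T)T^2/\tau^2-P$ gives
\begin{gather}
u(T)=\xi-\frac{Me_1}{T(T-1)},\qquad\xi:=\frac{x(T)+\int_1^TP}{T(T-1)},\label{e:xi}\\
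\nm{x(\tau)}\le1+I+s(T)T^2/\tau,\qquad1\le\tau\le T.\label{e:xb}
\end{gather}

\emph{Case} (i). Let $k(\rho)=\sqrt{A^2+4\gamma(\rho-A)}$ and $\delta=5\gamma$, with $\gamma$ small. Then $k(\rho)\ge2\sqrt{\gamma\rho}$, so $J_k\le(\gamma A)^{-1/2}$. We can therefore fix $\gamma$ such that $(1+3\cdot10^4)\delta\le\varepsilon_k$.

We have $\nm P\le2A+2\sqrt{\gamma\nm x}$. By \eqref{e:eight} and \eqref{e:xb}, for fixed $\theta\in(0,1]$,
\[
\int_1^{\theta T}\nm P\le2\theta T\sqrt{\gamma I}+O(T^{3/2}).
\]
Taking $\theta=1$ gives $I\le(4\gamma+o(1))T^2$, and \eqref{e:c1} follows from \eqref{e:xi}. Taking $\theta=1/100$ then gives $\int_1^{T/100}\nm P\le(0.04\gamma+o(1))T^2$.

Suppose that $s(T)\le3\delta$ and $x_1(T)\ge0$. Then $s\le3\cdot10^4\delta$ on $[T/100,T]$, and Lemma~\ref{l:ascent} applies with $B=0.99T$. Since $k'=2\gamma/k$, the function $k(\nm{y(b)})$ has derivative at least $\gamma$ on $[b_0,B]$. By \eqref{e:P1},
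\[
\int_1^TP_1\le(0.04\gamma+o(1))T^2-\frac\gamma8(0.99T-b_0)^2\le(-0.08\gamma+o(1))T^2.
\]
This proves \eqref{e:c2}.

\emph{Case} (ii). Let $k(\rho)=A(\rho/A)^{p-1}$, $\delta=\varepsilon_k/2$ and $\lambda=1/(2-p)\in(1,2)$. The positive constants $c_i$ below depend only on $A$ and $p$. We have $\nm P\le c_1(1+\nm x)^{p-1}$. By \eqref{e:eight} and \eqref{e:xb}, $I\le c_2T(I+T^2)^{p-1}$. Hence
\[
I=O(T^{2p-1}+T^\lambda)=o(T^2).
\]
So $\xi=o(1)$, and $u_1(T)\le\delta$ for large $M$.

Suppose that $x^\infty=\delta e_1$. Lemma~\ref{l:land} forces $x_1(T)>0$ and $u_1(T)\ge0$. By \eqref{e:xi}, it follows that $\xi_1\ge0$ and
\[
s(T)\le\nm\xi\le2(1+I)/T^2.
\]
Now \eqref{e:xb} gives $\nm x\le3(1+I)$ on $[1,T]$. Therefore $I\le c_3T^\lambda$, and $\nm P\le c_4T^{\lambda-1}$ on $[1,T]$.

Fix $\theta\in(0,1/2)$. For large $M$ we have $s\le\nm\xi/\theta^2\le\delta$ on $[\theta T,T]$, so Lemma~\ref{l:ascent} applies with $B=(1-\theta)T$. Integrating $\nm y'\ge k(\nm y)/2$ gives $k(\nm{y(b)})\ge c_5(b-b_0)^{\lambda-1}$. By \eqref{e:P1},
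\[
x_1(T)+\int_1^TP_1\le O(1)+c_4\theta T^\lambda-c_6(T/2-b_0)^\lambda.
\]
If $\theta$ is chosen small, the right side is negative for large $M$. This contradicts $\xi_1\ge0$.

\emph{Case} (iii). Let $k(\rho)=(A+\rho)/2$, so that we may take $\kappa=1/2$. Put
\[
\omega=2\mu=\tfrac12-\gamma,\qquad\delta=5A\gamma,\qquad B=b_0+2\ln16.
\]
Fix $\gamma$ so small that $(1+3e^{B/2})\delta\le\varepsilon_k$ and $3B\delta\le1/20$. The vector $E=P-x/2$ satisfies $\nm E\le2A$. Integrating $x'+x/2=u-E$ over $[T-b,T]$ gives
\begin{equation}\label{e:Q}
Q(b):=x(T)+\int_0^be^{-h/2}E(T-h)\dd h=e^{-b/2}y(b)+\frac{1-e^{-\gamma b}}\gamma\,u(T).
\end{equation}
Since $y(T)=Me_1$ and $\nm Q\le1+4A$, condition \eqref{e:c1} holds for large $M$ with $\xi=\gamma Q(T)/(1-e^{-\gamma T})$.

Suppose that $s(T)\le3\delta$ and $x_1(T)\ge0$. By \eqref{e:rev}, Lemma~\ref{l:ascent} applies on $[0,B]$. It gives $\nm y'\ge\nm y/2$ on $[b_0,B]$, whence
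\[
e^{-B/2}y_1(B)\le-\tfrac12Ae^{-b_0/2}=-\tfrac14.
\]
Also $\nm{Q(T)-Q(B)}\le4Ae^{-B/2}=1/8$. By \eqref{e:Q}, $Q_1(T)\le-1/4+3B\delta+1/8\le-1/20$. This proves \eqref{e:c2} and finishes the proof.
\end{proof}

\begin{rem}
In (iii) we have $\nu=0$ and $\omega<3\kappa^2/L$. So the constant $1/60$ in \eqref{e:small} cannot be replaced by $3$. Moreover, adding $\mu x_3^2/2$ to both objectives does not affect the first two coordinates of the flow. Thus (MDIN) can miss an open piece of $\mathcal P$ even when $\mu$ is the best common modulus of strong convexity.
\end{rem}

\section{Conclusion}\label{s:con}
For locally strongly convex objectives of order $\nm x^p$, the initial momentum of \eqref{ava} gives access from any initial point to the whole Pareto set if $p>3/2$, and to a dense subset if $1<p<3/2$. Neither conclusion extends to $p=3/2$. For smooth strongly convex objectives, sufficiently strong damping makes every Pareto point reachable by \eqref{hamg}.

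These are existence results in finite dimensions, and they do not provide an algorithm for finding $V_0$. It remains open whether $\kappa^2/L$ is the right order in \eqref{e:small} for large $L/\kappa$, and which points are reachable by the flows without Hessian-driven damping.

\appendix
\section{Technical Lemma}
\begin{lem}\label{l:turn}
There are $A>10$ and $g\in C^\infty(\R^2)$ with the following properties.
\begin{itemize}
\item[\rm(a)] All eigenvalues of $\nabla^2g$ lie in $[1/2,3/2]$, and $g(x)=\nm x^2/2$ if $\nm x\le2$ or $\nm x\ge A/2$.
\item[\rm(b)] If $y'=\nabla g(y)$, $\nm{y(0)}=1$ and $y_1(0)\ge0$, then the angle between $y$ and $-e_1$ is less than $\pi/12$ whenever $\nm y\ge A/2$.
\end{itemize}
\end{lem}
\begin{proof}
Write $x=e^\ell(\cos\phi,\sin\phi)$. Choose a smooth $2\pi$-periodic function $\psi$ with $\psi'>0$ on $[-\pi/2,\pi)$ and $\psi'(\pi)=0$. For $N\ge1$, choose a smooth $\chi:\R\to[0,1]$ that is supported in $[1,N+3]$ and equals $1$ on $[2,N+2]$, with $\chi'$ and $\chi''$ bounded independently of $N$. Put
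\[
g(x)=\tfrac12\nm x^2\big(1+\beta\chi(\ell)\psi(\phi)\big),\qquad A=e^{N+4}.
\]
The Hessian of $\nm x^2\chi(\ell)\psi(\phi)$ is bounded independently of $N$. So (a) holds for a small $\beta>0$ that does not depend on $N$.

Along $y'=\nabla g(y)$ we have
\[
\ell'=\frac{\dual{\nabla g(y),y}}{\nm y^2}\in\Big[\frac12,\frac32\Big],\qquad\phi'=\frac\beta2\chi(\ell)\psi'(\phi).
\]
Hence, before $\nm y$ reaches $A/2$, the angle follows the flow of $\psi'$ for a total time of at least $\beta N/3$. Afterwards it is constant. The flow of $\psi'$ carries $[-\pi/2,\pi/2]$ uniformly toward $\pi$, so (b) holds for large $N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AABR} F.~Alvarez, H.~Attouch, J.~Bolte, and P.~Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. Application to optimization and mechanics. \emph{J. Math. Pures Appl.}, 81(8):747--779, 2002.
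\bibitem{AGa} H.~Attouch and G.~Garrigos. Multiobjective optimization: an inertial dynamical approach to Pareto optima. arXiv:1506.02823, 2015.
\bibitem{AGo} H.~Attouch and X.~Goudou. A continuous gradient-like dynamical approach to Pareto-optimization in Hilbert spaces. \emph{Set-Valued Var. Anal.}, 22:189--219, 2014.
\bibitem{AGR} H.~Attouch, X.~Goudou, and P.~Redont. The heavy ball with friction method, I. The continuous dynamical system. \emph{Commun. Contemp. Math.}, 2(1):1--34, 2000.
\bibitem{BS} R.~I. Bo\c t and K.~Sonntag. Inertial dynamics with vanishing Tikhonov regularization for multiobjective optimization. Preprint, 2024.
\bibitem{CL} L.~Chen and H.~Luo. First order optimization methods based on Hessian-driven Nesterov accelerated gradient flow. arXiv:1912.09276, 2019.
\bibitem{DLS} A.~Daniilidis, O.~Ley, and S.~Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. \emph{J. Math. Pures Appl.}, 94(2):183--199, 2010.
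\bibitem{God} J.-J. Godeme. Controlled optimization of quadratic functions in $\R^n$. arXiv:2508.15515, 2025.
\bibitem{JL} W.~Jiang and H.~Luo. An accelerated multiobjective gradient flow with implicit Hessian-driven damping. arXiv:2611.17813, 2026.
\bibitem{JO} C.~Josz and W.~Ouyang. Reachability of gradient descent. arXiv:2509.12165, 2025.
\bibitem{MR} B.~Mohammadi and P.~Redont. Improving the identification of general Pareto fronts by global optimization. \emph{C. R. Acad. Sci. Paris, Ser. I}, 347:327--331, 2009.
\bibitem{SP} K.~Sonntag and S.~Peitz. Fast convergence of inertial multiobjective gradient-like systems with asymptotic vanishing damping. \emph{SIAM J. Optim.}, 34(3):2259--2286, 2024.
\end{thebibliography}
\end{document}
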